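\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\R{\mathbb R}
\def\cX{\mathcal X}
\def\cH{\mathcal H}
\def\KL{d_{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{One sample collapses, two converge:\\ Packing and the training dynamics of generative adversarial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packed discriminator judges $m$ samples at once. Lin, Khetan, Fanti and Oh introduced packing as a remedy for mode collapse, and proved that an optimal packed discriminator penalizes collapsed generators. This leaves open whether packing changes what training finds. We prove that it does, with a sharp transition between $m=1$ and $m=2$. We study plain simultaneous gradient descent-ascent on the Wasserstein-type loss, with a kernel discriminator and a generator that follows the natural gradient. On a finite alphabet, with one sample and a constant step, almost every run is concentrated on a single letter in all but $O(\log T)$ of its first $T$ iterations. With two or more samples and a small enough step, the same full-batch algorithm converges to the target from every initialization. With minibatches and decreasing steps, its last iterate converges almost surely, on any compact metric space, to any target at finite Kullback--Leibler divergence from the initial generator. No averaging, optimism, regularization or separation of time scales is used, although the packed game is not convex in the generator. The full-batch result extends to a general class of discriminators, and to ordinary gradient descent on nonconvex generators that satisfy a regularity condition.
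\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) fits a generator distribution $Q$ to a target $P$ by playing a game against a discriminator \cite{GPM14}. Its best known failure is mode collapse, in which $Q$ covers only a small part of $P$. The failure is often dynamic. The generator concentrates on one mode, the discriminator learns to reject that mode, and the generator moves to the next \cite{MPP17}.

\paragraph{Primer on packing.}
PacGAN \cite{LKFO} gives the discriminator $m$ independent samples, all real or all generated. For the Wasserstein-type loss \cite{ACB17}, the game becomes
\begin{equation}\label{eq:game}
\min_Q\;\max_W\;\; L(Q,W)\;\triangleq\;\E_{Q^m}[D_W]-\E_{P^m}[D_W]\,.
\end{equation}
In the terminology of \cite{LKFO}, the pair $(P,Q)$ has \emph{$(\varepsilon,\delta)$-mode collapse}, for $\varepsilon<\delta$, if $P(S)\ge\delta$ and $Q(S)\le\varepsilon$ for some set $S$. The theorems of that paper show that such pairs have a comparatively large value of $d_{\rm TV}(P^m,Q^m)$.

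\paragraph{Mode collapse during training.}
Those theorems compare fixed generators under an optimal discriminator. When the generator can represent $P$, however, the packed and unpacked losses have the same minimizer. Any benefit must then come from the training dynamics, which \cite{LKFO} sets aside as a separate question. The experiments there also show a jump at $m=2$. On stacked MNIST, a Wasserstein GAN recovers about $314$ of $1000$ modes, while its packed versions recover $928$, $949$ and $966$ for $m=2,3,4$. We ask whether a second sample can by itself turn a training algorithm that collapses into one that learns $P$.

\paragraph{Our contributions.}
We prove that it can, for discriminators that are linear in their trainable weights. For a fully supported target on a finite alphabet with at least two letters, the results read as follows.

\begin{center}
\begin{tabular}{p{3.6cm}p{5.6cm}p{4.6cm}}
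\hline
 & $m=1$, almost every start & $m\ge2$, every start\\
\hline
full batch, small constant step & collapsed to one letter in all but $O(\log T)$ of the first $T$ steps & $\sum_t d_{\rm TV}(P,Q_t)^2<\infty$\\[3pt]
minibatches, decreasing steps & $\prob(Q_t\to P)=0$ & $\prob(Q_t\to P)=1$\\
\hline
\end{tabular}
\end{center}

\begin{enumerate}
\item \emph{One sample collapses} (Theorem \ref{thm:one}). Every iteration at which the generator is diverse expands volume in parameter space, and only a polynomial amount of volume is within reach. This holds for every batch size.

\item \emph{Two samples converge} (Theorems \ref{thm:two} and \ref{thm:constant}). In continuous time, packed training conserves an energy, and this energy drains into the weights that couple two samples. The mechanism survives discrete steps and sampling noise. Theorem \ref{thm:two} holds on continuous sample spaces with infinitely many features.

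\item \emph{The effect does not depend on the generator's algorithm} (Theorems \ref{thm:regret} and \ref{thm:euclid}). Against a packed discriminator, the generator's regret controls the sum of its squared errors. This gives global convergence of ordinary gradient descent-ascent for a class of nonconvex generators. It requires a condition on the discriminator, which can be met by centering or rescaling features and which cannot be dropped (Proposition \ref{prop:arch}).
\end{enumerate}

To our knowledge, these are the first convergence guarantees for packed training. They do not cover the cross-entropy loss or discriminators whose features are learned.

\paragraph{Outline.}
Section \ref{sec:model} sets up the model. Section \ref{sec:theory} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:related} compares them with earlier work, and Section \ref{sec:disc} discusses their limits.

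\section{A framework for packed training}\label{sec:model}

Let $\cX$ be a compact metric space. Let $\phi$ be a continuous feature map from $\cX$ to a separable real Hilbert space $H$ of dimension $d\le\infty$, with $|\phi(x)|\le1$. We write $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for operator norms, and set
\[
\mu(Q)=\E_Q[\phi],\qquad p=\mu(P),\qquad e(Q)=\mu(Q)-p .
\]
Thus $|e(Q)|\le2$ is the maximum mean discrepancy between $Q$ and $P$ \cite{GBR12}. The features are \emph{characteristic} if $\mu$ is injective. In that case $e(Q_t)\to0$ implies $Q_t\to P$ weakly, by compactness. Two examples are Gaussian kernel features on a compact subset of Euclidean space, and one-hot features on a finite alphabet, for which $e(Q)=Q-P$.

\bigskip\noindent{\bf How the discriminator is packed.}
Let $\cH=\bigoplus_I H^{\otimes I}$, where $I$ ranges over the nonempty subsets of $\{1,\dots,m\}$. Define
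\[
\Psi(u_1,\dots,u_m)=\Big(\bigotimes_{i\in I}u_i\Big)_I\in\cH,\qquad \Phi(u)=\Psi(u,\dots,u).
\]
The \emph{product discriminator} with center $c\in H$ is
\begin{equation}\label{eq:disc}
D_W=\ip{W}{\Xi},\qquad \Xi(x_1,\dots,x_m)=\Psi\big(\phi(x_1)-c,\dots,\phi(x_m)-c\big).
\end{equation}
Up to a constant, this is the kernel machine on packs with kernel $\prod_i(1+\ip{\phi(x_i)-c}{\phi(y_i)-c})$. With one-hot features it represents every function on $\cX^m$, up to a constant. Kernel discriminators also describe wide networks in the tangent kernel regime \cite{FBA22}. Section \ref{sec:general} allows other feature maps $\Xi$.

\bigskip\noindent{\bf How the players are trained.}
Fix deterministic steps $0<\eta_t\le1/3$. The two players move simultaneously:
\begin{align}
W_{t+1}&=W_t+\eta_t\big(\E_{Q_t^m}[\Xi]-\E_{P^m}[\Xi]\big),\label{eq:W}\\
Q_{t+1}(dx)&\propto \exp(-\eta_t g_t(x))\,Q_t(dx),\label{eq:Q}
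\end{align}
where
\begin{equation}\label{eq:g}
g_t(x)=\sum_{i=1}^m\E_{X\sim Q_t^m}\big[D_{W_t}(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_m)\big]
\end{equation}
is the derivative of $L$ with respect to $Q$. Step \eqref{eq:W} is gradient ascent. Step \eqref{eq:Q} is entropic mirror descent, which for a softmax generator is the natural gradient step. Two learning rates with a fixed ratio reduce to a common one by rescaling $W$. We write $e_t=e(Q_t)$.

In \emph{full-batch training} the expectations are exact, and $c=p$ unless stated otherwise. In \emph{minibatch training}, step $t$ draws $b\ge1$ fresh independent packs from each of $Q_t^m$ and $P^m$, and replaces the expectations in \eqref{eq:W} and \eqref{eq:g} by averages. The center is then the running mean $c_t$ of $\phi$ over the real samples from earlier steps, with $c_0=0$. So the algorithm sees $P$ only through samples. For $m=1$ the center has no effect on either update.

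\section{Theoretical analyses of packed training}\label{sec:theory}

\subsection{Mode collapse with one sample}

We measure the diversity of a generator by
\[
v(Q)=\E_Q|\phi-\mu(Q)|^2=\tfrac12\,\E_{(X,X')\sim Q^2}|\phi(X)-\phi(X')|^2\in[0,1].
\]
Let $d<\infty$, and fix a probability measure $\nu$ on $\cX$. For $\theta\in\R^d$, let $Q_\theta$ have density $\exp(\ip{\theta}{\phi}-\Lambda(\theta))$ with respect to $\nu$, where $\Lambda$ is the log-normalizer. Training starts from $Q_0=Q_{\theta_0}$ and $W_0\in\R^d$.

\begin{thm}\label{thm:one}
Let $m=1$ and $d<\infty$. The following hold for Lebesgue-almost every $(\theta_0,W_0)$.
\begin{enumerate}
\item[(a)] For any target and any step sequence, in full-batch training or with any batch size,
\[
\limsup_{T\to\infty}\;\frac1{\log T}\sum_{t<T}\eta_t^2\,v(Q_t)\;\le\;12d\qquad\text{almost surely.}
\]
\item[(b)] Let $P=Q_{\theta^*}$ with $v(P)>0$, and let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $1/2<\alpha\le1$. In minibatch training, $\prob(e_t\to0)=0$.
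\end{enumerate}
\end{thm}

For one-hot features on $n$ letters, $v(Q)=1-\sum_xQ(x)^2\ge1-\max_xQ(x)$. Take a constant step $\eta$ and $\varepsilon<1-\max_xP(x)$. By part (a), with at most $(12n+o(1))\log T/(\varepsilon\eta^2)$ exceptions, each of the first $T$ generators puts mass at least $1-\varepsilon$ on a single letter. Each such generator has $(\varepsilon,1-\max_xP(x))$-mode collapse. This happens although both players have unlimited expressive power, and however close to equilibrium they start.

\subsection{Convergence with two samples}

\noindent{\bf Intuition via a toy example.}
Let the generator control a scalar error $e$, in continuous time. With one sample the loss is $w_1e$, and training follows the circles $\dot e=-w_1$, $\dot w_1=e$. With two samples the discriminator can also multiply their centered features. The loss becomes $w_1e+w_2e^2$, and training follows
\[
\dot e=-w_1-2w_2e,\qquad \dot w_1=e,\qquad \dot w_2=e^2 .
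\]
The loss is concave in $e$ when $w_2<0$, and the distance to the origin can increase. But the weighted energy $e^2+w_1^2+2w_2^2$ is conserved. Hence $w_2$ stays bounded, and so $\int_0^\infty e^2\,dt<\infty$. Errors of opposite signs cancel in $w_1$, whereas $w_2$ records all of them. In the general energy, a weight that couples $j$ samples is counted $j$ times.

\bigskip\noindent{\bf Convergence of the last iterate.}
The initialization enters our bounds through
\[
B\triangleq1+|W_0|+\sqrt{\KL(P\|Q_0)}\,.
\]

\begin{thm}\label{thm:two}
Let $m\ge2$ and $d\le\infty$. Run minibatch training with any batch size, any $W_0$, and $\eta_t=\eta_0(t+1)^{-\alpha}$, where $1/2<\alpha\le1$.
\begin{enumerate}
\item[(a)] If $\KL(P\|Q_0)<\infty$, then $e_t\to0$ almost surely. For characteristic features, $Q_t\to P$ weakly almost surely. Moreover, for a constant $C$ depending only on $m$ and $\alpha$,
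\[
\E\Big[\sup_{|f|\le1}\sum_{t=0}^\infty\eta_t\ip{f}{e_t}^2\Big]\le CB,\qquad
\E\Big[\sup_t\sqrt{\KL(P\|Q_t)}\Big]\le CB .
\]
\item[(b)] If we assume only that ${\rm supp}\,P\subseteq{\rm supp}\,Q_0$, then
$\sum_{t<T}\eta_t|e_t|^2\big/\sum_{t<T}\eta_t\to0$ almost surely.
\end{enumerate}
\end{thm}

Part (a) also limits mode collapse throughout training. Indeed, if $\KL(P\|Q)\le K$ and $P(S)\ge\delta$, data processing gives $Q(S)\ge\exp(-(K+\log2)/\delta)$. Part (b) covers singular targets, such as data on a manifold. It averages the squared errors, so it says that most individual generators are accurate.

\subsection{Constant steps and general architectures}\label{sec:general}

In this subsection $d<\infty$, $m\ge2$, and training is full-batch with a constant step $\eta$. We allow any finite-dimensional feature map of the form
\begin{equation}\label{eq:general}
\Xi(x_1,\dots,x_m)=\Xi_0+M\,\Psi\big(\phi(x_1)-p,\dots,\phi(x_m)-p\big),
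\end{equation}
with $M$ linear and injective. Formula \eqref{eq:general} is the Hoeffding decomposition of $\Xi$ under $P^m$ \cite{Hoe48}, and the algorithm need not know it. Let $G=M^*M$, and let $\lambda>0$ be its smallest eigenvalue. Let $\Pi_j$ be the orthogonal projection of $\cH$ onto the blocks with $|I|=j$.

\begin{definition}\label{def:weak}
The discriminator is \emph{weakly coupled} if
\[
\max_{2\le j\le m}\big\|G^{-1/2}({\rm Id}-\Pi_j)\,G\,\Pi_j\big\|\le\frac1{4\kappa_m}\sqrt{\frac\lambda d},
\qquad\text{where }\;\kappa_m=\sum_{j=2}^m(j-1)2^{j-2}\binom mj^{1/2}.
\]
\end{definition}

The condition asks that interactions of different orders be learned nearly independently. It is a property of the features, and places no restriction on the weights.

\begin{propo}\label{prop:arch}
\begin{enumerate}
\item[(a)] The product discriminator is weakly coupled whenever $|c-p|\le\rho_m/\sqrt d$, where $\rho_m>0$ depends only on $m$. In particular, one may take $c=p$, or take $c=0$ after scaling $\phi$ down.
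\item[(b)] Let $\cX$ have $d+1$ letters with affinely independent features, and let $m=2$. Let $\Xi^\circ$ be any feature map on pairs whose coordinates, together with the constants, span all functions on $\cX^2$. Then $(\Xi^\circ,\gamma\phi(x_1),\gamma\phi(x_2))$ is weakly coupled for all large $\gamma$.
\item[(c)] For $P$ uniform on $\{0,1\}$ and $m=2$, there is a discriminator of the form \eqref{eq:general} with the following property. If $W_0=0$ and $Q_0(1)\le1/16$, then $Q_t(1)\le1/16$ for all $t$ and all $\eta$.
\end{enumerate}
\end{propo}

Part (b) applies, for example, to expressive random features of the concatenated input with a skip connection added. Part (c) shows that some condition on the discriminator is needed.

\bigskip\noindent{\bf Arbitrary generators.}
The regret of the generator against the target is
\[
R_T=\eta\sum_{t<T}\big(\E_{Q_t}[g_t]-\E_P[g_t]\big),\qquad R_T^*=\max_{0\le t\le T}R_t\ge0 .
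\]
For $m=1$ and $W_0=0$ one has $R_T\le\frac12|\eta\sum_{t<T}e_t|^2$. A generator that hops between modes can therefore have small regret. Packing rules this out. In the next two theorems, the constants $C$ and $c_*>0$ depend only on $m$ and the extreme eigenvalues of $G$. For the product discriminator with $c=p$ we have $G={\rm Id}$.

\begin{thm}\label{thm:regret}
Let $Q_0,Q_1,\dots$ be any sequence of distributions. Train a weakly coupled discriminator against it by \eqref{eq:W}, with $\eta\le d^{-1/2}$. Then for all $T$,
\[
\eta\sum_{t<T}|e_t|^2\le C\sqrt d\,\big(1+|W_0|+\sqrt{R_T^*}\big).
\]
\end{thm}

\begin{thm}\label{thm:constant}
Run \eqref{eq:W} and \eqref{eq:Q} with a weakly coupled discriminator. If $B<\infty$ and $\eta\le c_*/(B+\sqrt d)$, then
\[
\sum_{t=0}^\infty|e_t|^2\le\frac{C\sqrt d\,B}{\eta},\qquad \sup_t\KL(P\|Q_t)\le CB^2 .
\]
In particular, $e_t\to0$.
\end{thm}

To compare this with Theorem \ref{thm:one}, take the product discriminator with one-hot features on $n\ge2$ letters. Let $Q_0$ be uniform, $|W_0|\le1$, and $\eta=c_*/(B+\sqrt n)$. Then $B\le2+\sqrt{\log n}$, and $(\varepsilon,\delta)$-mode collapse forces $|e_t|^2\ge(\delta-\varepsilon)^2/n$. So the number of iterations with $(\varepsilon,\delta)$-mode collapse, over the entire infinite run, is at most
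\[
C\,n^2\sqrt{\log n}\,/\,(\delta-\varepsilon)^2 .
\]
This bound is uniform in $P$, however rare its rarest mode is.

\bigskip\noindent{\bf Ordinary gradient descent on the generator.}
Now let $(Q_\theta)_{\theta\in\Theta}$ be any parametric family, with $\Theta\subseteq\R^k$ closed and convex. Suppose that $e(\theta)=e(Q_\theta)$ has a bounded and Lipschitz Jacobian $\partial e$ on $\Theta$. Replace \eqref{eq:Q} by
\begin{equation}\label{eq:theta}
\theta_{t+1}={\rm Proj}_\Theta\big(\theta_t-\eta\nabla_\theta L(Q_{\theta_t},W_t)\big).
\end{equation}
Call $\theta$ \emph{$\sigma$-regular} if some $\tilde\theta\in\Theta$ satisfies
\[
|\tilde\theta-\theta|\le|e(\theta)|,\qquad \partial e(\theta)\,(\tilde\theta-\theta)=-\sigma\,e(\theta).
\]
This says that the generator is able to move toward the target. For $\Theta=\R^k$, it holds wherever the $d$-th singular value of $\partial e$ is at least $\sigma$. Conditions of this kind are already used for minimizing a fixed loss \cite{FHH24}.

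\begin{thm}\label{thm:euclid}
Fix such a family, a weakly coupled discriminator, $W_0$, and $\sigma>0$. There are $\eta_*>0$ and $C<\infty$ such that the following holds for every $\eta\le\eta_*$ and every $\theta_0\in\Theta$. Under \eqref{eq:W} and \eqref{eq:theta}, if $\theta_0,\dots,\theta_{T-1}$ are $\sigma$-regular, then
$\sum_{t<T}|e_t|^2\le C/\eta$.
In particular, either $e_t\to0$ or the run reaches a point that is not $\sigma$-regular.
\end{thm}

Autoregressive generators give a nonconvex family in which every point is regular. Let $\cX$ be the words of a fixed length over a finite alphabet, with one-hot features. Let $\theta$ list the next-letter distributions for all prefixes, with all entries at least some $\rho>0$, and let $P=Q_{\theta^*}$. Consider the parameters of the mixture $(1-s)Q_\theta+sP$. Their derivative $\xi$ at $s=0$ has row $(P(y)/Q_\theta(y))(\theta^*_y-\theta_y)$ at the prefix $y$, and $\partial e(\theta)\xi=-e(\theta)$. Prefix probabilities are bounded below, so these ratios are bounded and $|\theta^*-\theta|\le C|e(\theta)|$. Hence $\tilde\theta=\theta+\sigma\xi$ works for a small $\sigma$ independent of $\theta$, and training converges to $P$ from every start.

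\section{Proofs of the main results}\label{sec:proofs}

We use two elementary facts. Let $N=\sum_jj\,\Pi_j$. Since $\Pi_j\Phi$ is homogeneous of degree $j$, Euler's identity gives
\begin{equation}\label{eq:euler}
\partial\Phi(u)\,u=N\Phi(u).
\end{equation}
The second fact is a standard estimate for one step of the generator.

\begin{lemma}\label{lem:step}
Let $Q'\propto\exp(-\eta\ip z\phi)\,Q$, and let $J=\eta\ip z{\mu(Q)-\mu(Q')}$. Then
\[
|\mu(Q')-\mu(Q)|^2\le J\le\eta^2|z|^2 .
\]
If $\KL(P'\|Q)<\infty$, then
$\KL(P'\|Q')\le\KL(P'\|Q)-\eta\ip z{\mu(Q)-\mu(P')}+J$.
\end{lemma}

\begin{proof}
The function $\log(dQ/dQ')$ equals $\eta\ip z\phi$ plus a constant. Hence $J=\KL(Q\|Q')+\KL(Q'\|Q)$, and
\[
\KL(P'\|Q')-\KL(P'\|Q)=\KL(Q\|Q')-\eta\ip z{\mu(Q)-\mu(P')}.
\]
Pinsker's inequality gives $J\ge4d_{\rm TV}(Q,Q')^2\ge|\mu(Q')-\mu(Q)|^2$. Then Cauchy--Schwarz gives $J\le\eta|z|\sqrt J$.
\end{proof}

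\subsection{Proof of Theorem \ref{thm:one}}

For $m=1$ we have $Q_t=Q_{\theta_t}$, and one step of size $\eta$ is
\[
\theta'=\theta-\eta W,\qquad W'=W+\eta(\hat x-\hat y).
\]
Here $\hat x$ and $\hat y$ are the feature means of the generated and real batches. In full-batch training, $\hat x=\nabla\Lambda(\theta)$ and $\hat y=p$. Write $v(\theta)=v(Q_\theta)={\rm tr}\,\nabla^2\Lambda(\theta)$. We claim that for every measurable $h\ge0$,
\begin{equation}\label{eq:volume}
\int \exp\big(\eta^2v(\theta)/4\big)\;\E\big[h(\theta',W')\,\big|\,\theta,W\big]\,d\theta\,dW\le\int h\,d\theta\,dW .
\end{equation}
Note that $\theta\mapsto\theta+\eta^2\nabla\Lambda(\theta)$ is a bijection of $\R^d$, as it is the gradient of a smooth strongly convex function.

\medskip\noindent{\bf Full batches.}
The identity $\theta'+\eta W'=\theta+\eta^2(\nabla\Lambda(\theta)-p)$ shows that the step is injective. Its Jacobian determinant is
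\[
\det({\rm Id}+\eta^2\nabla^2\Lambda(\theta))\ge1+\eta^2v(\theta)\ge \exp(\eta^2v(\theta)/4).
\]
A change of variables gives \eqref{eq:volume}.

\medskip\noindent{\bf Minibatches.}
Condition on the real batch. The generated batch has density $\exp(b\,\ell(\theta))$ with respect to $\nu^b$, where $\ell(\theta)=\ip\theta{\hat x}-\Lambda(\theta)$. For a fixed batch, the step is an affine map of determinant one, and $\theta=u-\eta^2\hat x$ with $u=\theta'+\eta W'+\eta^2\hat y$. By Tonelli's theorem, it suffices to show for every $u$ that
\[
q(u)\triangleq\int\exp\big(\eta^2v(\theta)/4+b\,\ell(\theta)\big)\Big|_{\theta=u-\eta^2\hat x}\,d\nu^b\;\le\;1 .
\]
Let $\bar\theta$ solve $\bar\theta+\eta^2\nabla\Lambda(\bar\theta)=u$. It does not depend on the generated batch. Put $\bar\mu=\nabla\Lambda(\bar\theta)$ and $\bar v=v(\bar\theta)$. Then $\theta-\bar\theta=-\eta^2(\hat x-\bar\mu)$, so concavity of $\ell$ gives
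\[
\ell(\theta)\le\ell(\bar\theta)-\eta^2|\hat x-\bar\mu|^2 .
\]
Also $dQ_\theta/dQ_{\bar\theta}\le\exp(2|\theta-\bar\theta|)\le\exp(4\eta^2)\le2$, so $v(\theta)\le\E_{Q_\theta}|\phi-\bar\mu|^2\le2\bar v$. Therefore
\[
q(u)\le\exp(\eta^2\bar v/2)\;\E\exp(-\eta^2Y),\qquad Y=b\,|\hat x-\bar\mu|^2,
\]
where the batch is now drawn from $Q_{\bar\theta}^{\,b}$. We have $\E Y=\bar v$. Expanding the fourth moment of a sum of independent centered vectors gives
\[
\E Y^2\le b^{-1}\E|\phi-\bar\mu|^4+3\bar v^2\le7\bar v .
\]
Hence $\E\exp(-\eta^2Y)\le1-\eta^2\bar v+\frac72\eta^4\bar v\le1-\eta^2\bar v/2$. This gives $q(u)\le1$ and proves \eqref{eq:volume}.

\medskip\noindent{\bf Part (a).}
Let $\Sigma_T=\sum_{t<T}\eta_t^2v(\theta_t)$. Iterating \eqref{eq:volume} with the Markov property gives
\begin{equation}\label{eq:volumeT}
\int\E\big[\exp(\Sigma_T/4)\,h(\theta_T,W_T)\,\big|\,\theta_0,W_0\big]\,d\theta_0\,dW_0\le\int h .
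\end{equation}
Draw the start uniformly from $\{|\theta_0|,|W_0|\le r\}$. Then $|W_T|\le r+T$ and $|\theta_T|\le r+T(r+T)$. Taking $h$ to be the indicator of this set gives $\E\exp(\Sigma_T/4)=O(T^{3d})$. By Markov's inequality,
\[
\prob\big(\Sigma_T>4(3d+\varepsilon)\log T\big)=O(T^{-\varepsilon})
\]
for every $\varepsilon>0$. Apply the Borel--Cantelli lemma along $T=2^k$, and use that $\Sigma_T$ is nondecreasing. This gives $\limsup\Sigma_T/\log T\le12d$ almost surely. Fubini's theorem, for each integer $r$, finishes the proof.

\medskip\noindent{\bf Part (b).}
Project $\phi$, $\theta$ and $W$ onto the span of $\{\phi(x)-\phi(x'):x,x'\in{\rm supp}\,\nu\}$. This span is nonzero because $v(P)>0$. The projection changes neither $Q_t$ nor the form of the recursion. So we may assume that $\nabla^2\Lambda\succ0$. Then $\nabla\Lambda$ is a diffeomorphism onto its image, and $e_t\to0$ implies $\theta_t\to\theta^*$.

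Apply \eqref{eq:volumeT} to the indicator of $\{|\theta-\theta^*|\le\varepsilon,\ |W|\le r\}$, and let $T\to\infty$. Fatou's lemma gives
\[
\int\prob\big(e_t\to0,\ \sup_t|W_t|\le r\,\big|\,\theta_0,W_0\big)\,d\theta_0\,dW_0\le C_d\,\varepsilon^dr^d .
\]
As $\varepsilon$ is arbitrary, the left side is zero for every $r$. Finally, $\sup_t|W_t|<\infty$ almost surely. This follows from \eqref{eq:energy} below with $P'=P$, whose proof is valid for $m=1$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Here $C$ denotes constants depending only on $m$ and $\alpha$, and $\E_t$ denotes expectation given the steps before $t$. Write $W_{t+1}=W_t+\eta_t\hat u_t$. The minibatch version of $g_t$ equals $\ip{\hat z_t}\phi$ plus a constant. These vectors satisfy $|\hat u_t|\le C$ and $|\hat z_t|\le C|W_t|$.

Let $r_t=p-c_t$. The map $\Psi$ is affine in each argument, and the samples in a pack are independent. Hence
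\begin{equation}\label{eq:means}
\E_t\hat u_t=\Phi(e_t+r_t)-\Phi(r_t),\qquad \E_t\hat z_t=\partial\Phi(e_t+r_t)^*W_t .
\end{equation}
We have $|r_t|\le2$, and $\E|r_t|\le t^{-1/2}$ for $t\ge1$. Since $\alpha>1/2$,
\begin{equation}\label{eq:summable}
\sum_t\eta_t^2\le C,\qquad \E\sum_t\eta_t|r_t|\le C .
\end{equation}

\medskip\noindent{\bf The energy is almost conserved.}
Fix a distribution $P'$ with $\KL(P'\|Q_0)<\infty$. Put $\delta=|e(P')|$ and $\tau_T=\sum_{t<T}\eta_t$, and define
\[
V_t=1+\KL(P'\|Q_t)+\tfrac12\ip{W_t}{NW_t}.
\]
Then $|W_t|^2\le2V_t$. By Lemma \ref{lem:step},
\[
V_{t+1}\le V_t+\eta_t\zeta_t+C\eta_t\delta\sqrt{V_t}+C\eta_t^2V_t,\qquad
\zeta_t\triangleq\ip{NW_t}{\hat u_t}-\ip{\hat z_t}{e_t}.
\]
We have $|\zeta_t|\le C\sqrt{V_t}$, and by \eqref{eq:means},
\[
\E_t\zeta_t=\big\langle W_t,\;N\Phi(e_t+r_t)-N\Phi(r_t)-\partial\Phi(e_t+r_t)\,e_t\big\rangle .
\]
The second vector vanishes at $r_t=0$ by \eqref{eq:euler}, and is Lipschitz in $r_t$ on bounded sets. Hence $|\E_t\zeta_t|\le C|r_t|\sqrt{V_t}$.

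Let $\xi_t=(\zeta_t-\E_t\zeta_t)/(2\sqrt{V_t})$. These are martingale differences bounded by $C$. By concavity of the square root,
\[
\sqrt{V_{t+1}}\le(1+C\eta_t^2)\sqrt{V_t}+\eta_t\xi_t+C\eta_t(|r_t|+\delta).
\]
Divide by $\pi_{t+1}=\prod_{s\le t}(1+C\eta_s^2)$, which is deterministic and bounded, and sum over $t$. This gives, for all $T$,
\begin{equation}\label{eq:energy}
\sqrt{V_T}\le C\big(\sqrt{V_0}+\delta\tau_T+Z\big),\qquad
Z\triangleq\sup_{k}\Big|\sum_{t<k}\frac{\eta_t\xi_t}{\pi_{t+1}}\Big|+\sum_t\eta_t|r_t| .
\end{equation}
By \eqref{eq:summable} and Doob's $L^2$ inequality, $\E Z\le C$.

\medskip\noindent{\bf The pair weights record every error.}
Let $A_T=\sum_{t<T}\eta_t\,e_t\otimes e_t$. By \eqref{eq:means}, the block $I=\{1,2\}$ of $\E_t\hat u_t$ differs from $e_t\otimes e_t$ by at most $4|r_t|$. Taking this block of $W_T-W_0=\sum_{t<T}\eta_t\hat u_t$ gives
\[
|A_T|\le|W_T|+|W_0|+Z',\qquad
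Z'\triangleq\sup_k\Big|\sum_{t<k}\eta_t(\hat u_t-\E_t\hat u_t)\Big|+4\sum_t\eta_t|r_t| .
\]
Again $\E Z'\le C$, by Doob's inequality for Hilbert-valued martingales. For $|f|\le1$, we conclude from \eqref{eq:energy} that
\begin{equation}\label{eq:key}
\sum_{t<T}\eta_t\ip f{e_t}^2=\ip{f\otimes f}{A_T}\le C\big(\sqrt{V_0}+\delta\tau_T+Z+Z'\big).
\end{equation}

Fix an orthonormal basis $(f_i)$ of $H$. Since $\phi(\cX)$ is compact,
\begin{equation}\label{eq:tail}
\sup_Q\sum_{i>k}\ip{f_i}{e(Q)}^2\to0\qquad\text{as }k\to\infty .
\end{equation}

\medskip\noindent{\bf Part (a).}
Take $P'=P$, so that $\delta=0$ and $\sqrt{V_0}\le CB$. The two expectation bounds follow from \eqref{eq:key} and \eqref{eq:energy}.

Almost surely $K=\sup_t|\hat z_t|$ is finite. Let $y_t=|\ip{f_i}{e_t}|$. Lemma \ref{lem:step} gives $|y_{t+1}-y_t|\le K\eta_t$, and so
\[
|y_{t+1}^3-y_t^3|\le6K\eta_t\,(y_t^2+K^2\eta_t^2).
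\]
The right side is summable by \eqref{eq:key}, so $y_t$ converges. Its limit is zero, since $\sum_t\eta_ty_t^2<\infty$ and $\sum_t\eta_t=\infty$. This holds for every $i$, so \eqref{eq:tail} gives $e_t\to0$.

\medskip\noindent{\bf Part (b).}
We can approximate $P$ weakly by finite mixtures of $Q_0$ conditioned on small balls centered in ${\rm supp}\,P$. These mixtures have bounded density with respect to $Q_0$. Apply \eqref{eq:key} to a sequence of such $P'$ with $\delta\to0$. Since $\tau_T\to\infty$, almost surely $\tau_T^{-1}\sum_{t<T}\eta_t\ip{f_i}{e_t}^2\to0$ for every $i$. Now use \eqref{eq:tail}. \qed

\subsection{Proof of Proposition \ref{prop:arch}}

(a) Let $r=p-c$, and let $\mathcal T(s,u)=(s,u+sr)$ on $\R\oplus H$. Identify $(\R\oplus H)^{\otimes m}$ with $\R\oplus\cH$. Then \eqref{eq:general} holds with $M$ the compression of $\mathcal T^{\otimes m}$ to $\cH$. Hence $\|M-{\rm Id}\|\le(1+|r|)^m-1$. For small $|r|$ this gives $\lambda\ge1/2$ and $\|G-{\rm Id}\|\le C_m|r|$. The claim follows from $({\rm Id}-\Pi_j)G\Pi_j=({\rm Id}-\Pi_j)(G-{\rm Id})\Pi_j$.

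(b) The constant function and the coordinates of $\Psi(\phi(x_1)-p,\phi(x_2)-p)$ form a basis of the functions on $\cX^2$. So $\Xi^\circ$ has the form \eqref{eq:general}, and the spanning assumption says that its Gram operator $G^\circ$ is positive definite. The enlarged map has $G=G^\circ+\gamma^2\Pi_1$. Thus $\lambda\ge\lambda_{\min}(G^\circ)$ and $\|G^{-1/2}\Pi_1\|\le1/\gamma$. Since $({\rm Id}-\Pi_2)G\Pi_2=\Pi_1G^\circ\Pi_2$, the left side in Definition \ref{def:weak} is at most $\|G^\circ\|/\gamma$.

(c) Let $h(0)=-1$ and $h(1)=7$. Take $\phi=h/7$ and $\Xi=(h(x_1),h(x_2),h(x_1)h(x_2))$. Let $y_t=\E_{Q_t}h=8Q_t(1)-1$, and note that $\E_Ph=3$. Up to a constant,
\[
g_t=2\eta\,h\sum_{s<t}(y_s-3)\big(1+(y_s+3)y_t\big).
\]
If $y_0,\dots,y_t\in[-1,-1/2]$, both factors in each summand are nonpositive. Then $g_t(1)\ge g_t(0)$, so $y_{t+1}\le y_t$. The claim follows by induction. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

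Define
\[
w_t=\eta\sum_{s<t}\Phi(e_s),\qquad U_t=M^*W_t=U_0+Gw_t,\qquad F_t(e)=\ip{U_t}{\Phi(e)} .
\]
Then $L(Q,W_t)=F_t(e(Q))$. Up to a constant, $g_t=\ip{z_t}\phi$ with $z_t=\nabla F_t(e_t)$. Put
\[
a_T=\eta\sum_{t<T}|e_t|^2,\qquad \omega_T=\max_{t\le T}|G^{1/2}w_t| .
\]
The block $\{1,2\}$ of $w_T$ is a $d\times d$ matrix with trace $a_T$. Hence
\begin{equation}\label{eq:trace}
a_T\le\sqrt d\,|w_T|\le\sqrt{d/\lambda}\;\omega_T .
\end{equation}

Fix $t\le T$. By \eqref{eq:euler},
\[
R_t=\eta\sum_{s<t}\ip{z_s}{e_s}=\ip{U_0}{Nw_t}+\sum_{s<t}\ip{w_s}{GN(w_{s+1}-w_s)} .
\]
Split $GN=G'+G''$, where
\[
G'=G+\sum_{j\ge2}(j-1)\Pi_jG\Pi_j,\qquad G''=\sum_{j\ge2}(j-1)({\rm Id}-\Pi_j)G\Pi_j .
\]
The operator $G'$ is symmetric and $G'\succeq G$, so its contribution telescopes. Using $|\Phi(e)|\le C|e|$ for $|e|\le2$,
\[
\sum_{s<t}\ip{w_s}{G'(w_{s+1}-w_s)}
=\tfrac12\ip{w_t}{G'w_t}-\tfrac{\eta^2}2\sum_{s<t}\ip{\Phi(e_s)}{G'\Phi(e_s)}
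\ge\tfrac12|G^{1/2}w_t|^2-C\eta a_T .
\]
The operator $G''$ vanishes on the first-order blocks, so it sees only terms that are at least quadratic in $e_s$. For $|e|\le2$ we have $\sum_{j\ge2}(j-1)|\Pi_j\Phi(e)|\le\kappa_m|e|^2$. By Definition \ref{def:weak} and \eqref{eq:trace},
\[
\Big|\sum_{s<t}\ip{w_s}{G''(w_{s+1}-w_s)}\Big|\le\omega_T\cdot\tfrac14\sqrt{\lambda/d}\;a_T\le\tfrac14\omega_T^2 .
\]
Since $\eta\le d^{-1/2}$, we also have $\eta a_T\le C\omega_T$. Altogether,
\begin{equation}\label{eq:lower}
R_t\ge\tfrac12|G^{1/2}w_t|^2-\tfrac14\omega_T^2-C(1+|W_0|)\,\omega_T .
\end{equation}
Choose $t$ to attain the maximum defining $\omega_T$, and solve the quadratic inequality. This gives
\begin{equation}\label{eq:omega}
\omega_T\le C\big(1+|W_0|+\sqrt{R_T^*}\big).
\end{equation}
Together with \eqref{eq:trace}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:constant}}

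We keep the notation above. We will bound the regret in terms of the generator's one-step gains $\Delta_s=F_s(e_s)-F_s(e_{s+1})$. For any sequence of generators and $1\le t\le T$,
\[
\sum_{s<t}\Delta_s=F_0(e_0)-F_{t-1}(e_t)+\eta\sum_{s=1}^{t-1}\ip{G\Phi(e_{s-1})}{\Phi(e_s)} .
\]
The last term is at most $Ca_T$, and $|U_s|\le C(|W_0|+\omega_s)$. So by \eqref{eq:trace},
\begin{equation}\label{eq:gain}
\sum_{s<t}\Delta_s\le C\big(|W_0|+\sqrt d\,\omega_T\big).
\end{equation}

On the ball of radius two, $\nabla F_s$ is $C_0|U_s|$-Lipschitz, with $C_0$ depending only on $m$. Suppose for now that
\begin{equation}\label{eq:small}
\eta\,C_0|U_s|\le1\qquad\text{for all }s<T .
\end{equation}
Let $J_s=\eta\ip{z_s}{e_s-e_{s+1}}$. By Lemma \ref{lem:step}, for $s<T$,
\[
\Delta_s\ge\frac{J_s}\eta-\frac{|e_{s+1}-e_s|^2}{2\eta}\ge\frac{J_s}{2\eta}.
\]
Now sum the last inequality of Lemma \ref{lem:step} with $P'=P$. Using \eqref{eq:gain} and $\eta\sqrt d\le1$, we get for $t\le T$
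\begin{equation}\label{eq:upper}
\KL(P\|Q_t)+R_t\le\KL(P\|Q_0)+2\eta\sum_{s<t}\Delta_s\le\KL(P\|Q_0)+C(|W_0|+\omega_T).
\end{equation}
Substituting into \eqref{eq:omega} gives $\omega_T\le C(B+\sqrt{\omega_T})$. Hence $\omega_T\le C_1B$, where $C_1$ does not depend on $T$ or $\eta$.

It remains to remove the assumption \eqref{eq:small}, which we do by induction on $T$. We have $\omega_0=0$. If $\omega_{T-1}\le C_1B$, then $|U_s|\le C(1+C_1)B$ for all $s<T$. So \eqref{eq:small} holds once $c_*\le1$ is small enough, and then $\omega_T\le C_1B$.

The bound on $\sum_t|e_t|^2$ now follows from \eqref{eq:trace}. By \eqref{eq:lower}, $R_t\ge-CB^2$, so \eqref{eq:upper} gives $\KL(P\|Q_t)\le CB^2$. \qed

\subsection{Proof of Theorem \ref{thm:euclid}}

Constants may now depend on everything fixed in the theorem, but not on $\eta$, $T$ or $\theta_0$. Take $\eta\le d^{-1/2}$. The function $f_s(\theta)=F_s(e(\theta))$ has a $C_0|U_s|$-Lipschitz gradient on $\Theta$, for a new constant $C_0$. Assume \eqref{eq:small} with this constant.

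Fix $s<T$, and write $h=\theta_s-\theta_{s+1}$ and $\nabla f=\nabla f_s(\theta_s)=\partial e(\theta_s)^*z_s$. The projection in \eqref{eq:theta} satisfies
\begin{equation}\label{eq:proj}
\ip{\eta\nabla f-h}{\theta_{s+1}-y}\le0\qquad\text{for all }y\in\Theta .
\end{equation}
Taking $y=\theta_s$ gives $\ip{\nabla f}h\ge|h|^2/\eta$. By smoothness,
\[
\Delta_s\ge\ip{\nabla f}h-\frac{|h|^2}{2\eta}\ge\frac12\ip{\nabla f}h\ge\frac{|h|^2}{2\eta}.
\]
Next take $y=\tilde\theta$ in \eqref{eq:proj}, where $\tilde\theta$ witnesses the regularity of $\theta_s$. Then
\begin{align*}
\sigma\eta\ip{z_s}{e_s}=\eta\ip{\nabla f}{\theta_s-\tilde\theta}
&\le\eta\ip{\nabla f}h+\ip h{\theta_s-\tilde\theta-h}\\
&\le2\eta\Delta_s+|h|\,|e_s|\;\le\;2\Delta_s+\eta|e_s|^2 .
\end{align*}
The last step uses $|h||e_s|\le|h|^2/(2\eta)+\eta|e_s|^2/2$ and $\eta\le1/3$.

Sum over $s$ and apply \eqref{eq:gain} and \eqref{eq:trace}. This gives $R_T^*\le C(1+\omega_T)$, so \eqref{eq:omega} gives $\omega_T\le C_1$. For small enough $\eta_*$, the induction of the previous proof removes the assumption \eqref{eq:small}, for as long as the iterates are $\sigma$-regular. Then \eqref{eq:trace} gives $a_T\le C$. \qed

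\section{Related work}\label{sec:related}

\paragraph{Discriminators with several inputs.}
Minibatch discrimination \cite{SGZ16}, packing \cite{LKFO} and mixed batches \cite{LTVO18} all show the discriminator more than one sample. The theory of the last two concerns optimal discriminators.

The closest earlier idea is due to Tong, Garipov and Jaakkola \cite{TGJ20}. Their PairGAN changes the generator's objective to a quadratic form in $Q-P$, so that $Q=P$ is stationary for every discriminator. They prove local convergence of the generator against suitable discriminators. They also observe that, in their zero-sum variant, each ascent step adds a positive semidefinite matrix to the discriminator, and they propose this as a route to global convergence. The same monotonicity holds for our pair weights. The packed game differs in that it keeps the linear term, which causes the cycling, and contains terms of every degree up to $m$. The weighted energy and the splitting of $GN$ are what control these terms.

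\paragraph{Cycling and mode collapse.}
Regularized learning in bilinear games conserves an energy in continuous time \cite{MPP18}. For $m=1$, our energy is of this known form. In discrete time, multiplicative weights drifts toward the boundary of the simplex \cite{BP18}. The volume argument behind Theorem \ref{thm:one} comes from Cheung and Piliouras \cite{CP19,CP20}. They show, for small steps, that a dense set of starting points visits nearly pure strategies repeatedly. Bailey, Nagarajan and Piliouras \cite{BNP21} show that stochastic multiplicative weights, with small steps, spends an asymptotically full fraction of time near pure strategies. These works concern matrix games in which both players use multiplicative weights. For the GAN game, Theorem \ref{thm:one} gives a logarithmic count of the exceptional iterations, for almost every start, with or without sampling noise.

\paragraph{Training stability.}
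Last-iterate convergence is usually obtained by changing the update, through optimism or extragradient steps \cite{DISZ18,MLZ19}, anchoring \cite{RYY19}, negative step sizes \cite{SA25} or feedback control \cite{LCZ26}. Gradient penalties give local convergence \cite{MGN18}. For the unmodified stochastic method, Ryu, Yuan and Yin \cite{RYY19} prove convergence in convex-concave games that are strictly convex in one player, and \cite{MLZ19} assumes strict coherence. The packed game is linear in $W$ and can be strictly concave in $Q$.

For nonconvex parametrizations, hidden bilinear games can cycle \cite{VFP19}. Global guarantees there use strict hidden convexity or regularization \cite{FVP21,PV25}, or preconditioning \cite{SVMP23}. Theorem \ref{thm:euclid} uses none of these.

One may read the pair weights as the penalty matrix of an augmented Lagrangian, learned by the discriminator. The scalar rule $\dot w_2=e^2$ is the classical high-gain adaptation law of control theory \cite{BW84}. Packing produces such a law from gradient ascent alone.

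\section{Discussion}\label{sec:disc}

In the model studied here, mode collapse and training instability have a common cause and a common remedy. A one-sample discriminator records only the accumulated error of the generator, and mode hopping keeps that small. A packed discriminator also records the accumulated squared error. Two samples are enough for this, which agrees with the jump at $m=2$ in the experiments of \cite{LKFO}.

Our theorems do not cover those experiments literally. They assume fixed discriminator features and a loss that is linear in the discriminator, with no gradient penalty. Theorem \ref{thm:one} concerns simultaneous updates, and we make no claim about alternating ones. For a neural generator, Theorem \ref{thm:euclid} leaves open the possibility that its Jacobian degenerates. We also have no positive result for constant steps with a fixed batch size, where sampling noise adds energy indefinitely. The main open question is whether the mechanism persists when the discriminator learns its features.

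\end{document}
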